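# Communication Thresholds for Stationary Learning of Generalized Nash Equilibria in Well-Conditioned Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many numbers players must exchange per round to reach a generalized Nash equilibrium (GNE) geometrically fast in quadratic games that are non-monotone or have individual equality constraints. We consider stationary schemes, that is, deterministic differentiable update rules that are time-invariant or periodic. They may have arbitrary finite memory and may be designed with full knowledge of the interaction matrix. Only a shift of the equilibrium has to be learned from feedback. For every $\kappa>1$ and all large $n$, we construct $n$-player games whose interaction matrix has condition number at most $\kappa$ and which have the following property. Let the period be at most $n^{\varepsilon/100}$. Suppose that each player sends and receives at most $n^{1/2-\varepsilon}$ numbers per round over an arbitrary network, or that the players communicate only through an aggregator handling at most $n^{1-\varepsilon}$ numbers. Then the overshoot or the time constant is at least $\exp(n^{\varepsilon/60})$. The exponents $1/2$ and $1$ are sharp: with $O(\sqrt n)$ numbers per player, or $n$ aggregated numbers, both quantities can be made $O(1)$. The lower bound does not extend to randomized schemes.

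## I. Introduction

Monotonicity lets players find an equilibrium without talking to each other. In an unconstrained monotone quadratic game with an invertible Jacobian, extragradient play converges at a geometric rate that depends only on the condition number [2].

Tatarenko and Wey Hacker [1] recently treated quadratic games without monotonicity and with individual linear equality constraints. They minimize the squared residual of the Karush–Kuhn–Tucker system. No player observes the gradient of this function, so both of their procedures need extra resources. The first is a distributed gradient method over a graph, and such methods usually exchange estimates of the whole joint action (see also [3]). The second uses an aggregator of only two sums, together with fresh random directions at every iteration. This raises the question whether a better designed fixed iteration could converge quickly with short messages, or with none.

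Known results do not answer it. The impossibility theorem of Hart and Mas-Colell [4] concerns dynamics without auxiliary states. Toonsi and Shamma [5], [6] show that no single higher-order rule in their class learns all finite games, but that each regular completely mixed equilibrium is learned locally by a suitably chosen rule. For a generic linear system, player-specific step sizes of suitable signs already give convergence [7]. These existence results come with no polynomial bound on the speed.

Other lower bounds rest on obstructions that are absent here. The barriers in [8], [9] use continua of equilibria. The bounds in [10], [11] use ignorance of the payoffs or of the matrix. The limitations of distributed control in [12], [13] concern prescribed lattices or strings. We are not aware of an earlier superpolynomial lower bound in which the rules, their memory and the network may all be chosen for the given game.

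This paper makes the following contributions.

- We measure communication by the number $D$ of *links*, which are pairs of scalar signals that some unit connects directly. We construct games with condition number arbitrarily close to one on which every deterministic differentiable scheme of period $p$, with at most $D\ge n$ links, has overshoot or time constant at least
$$n^{-1}\exp\big(c\,p^{-2}(n^2/D)^{1/27}\big).$$
- For such schemes with period $n^{o(1)}$, we determine the worst-case bandwidth needed for polynomial overshoot and time constant. It is $n^{1/2+o(1)}$ per player in a network and $n^{1-o(1)}$ for an aggregator.
- We observe that one aggregated sum suffices once random directions or a period of order $n$ are allowed. So the random directions in [1] do more than estimate gradients. With exact feedback and known interactions, no short periodic schedule can replace them.

The proof turns a fast scheme into a holomorphic curve in a low-dimensional family of subspaces. A regularized log-determinant forces a certain spectral quantity to stay small along this curve. A continuity argument shows that the same quantity must be large somewhere.

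Several tools have earlier origins. Hyperbolic distance as an obstruction to feedback design appears in [14], and frequency-dependent rescaling in [15]. We use a Schwinger–Dyson identity of the kind used in [16] and a resolvent comparison from [17]. Our analysis of the Dyson equation uses a symmetrization inspired by [18]. Related regularity results without the tensor structure are in [19].

### A. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{cond}X=\|X\|\|X^{-1}\|$. Let $N=np$ and $\mathbb C^N=\mathbb C^n\otimes\mathbb C^p$. For $H\in\mathbb C^{n\times n}$ and $X\in\mathbb C^{p\times p}$, put $\hat H=H\otimes I_p$ and $\check X=I_n\otimes X$. These two matrices commute. For invertible $X$, put $R^X=\check XR\check X^{-1}$.

If $A\in\mathbb C^{N\times N}$ has $p\times p$ blocks $A_{ij}$, let $\tau(A)=\frac1n\sum_iA_{ii}$, and let $A^\flat$ have $(i,j)$ block $A_{ji}$. Then
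$$\|\tau(A)\|\le\|A\|,\qquad \|\tau(A)\|_F\le n^{-1/2}\|A\|_F,\qquad \|A^\flat\|\le p\|A\|.$$

A matrix $R$ *preserves* a subspace $U\subset\mathbb C^p$ if it maps $\mathbb C^n\otimes U$ into itself. It is *strictly triangular* if, in some basis of $\mathbb C^p$, it is a strictly triangular $p\times p$ array of $n\times n$ blocks. By Gram–Schmidt, this basis can be taken orthonormal.

The letters $c,C$ denote positive constants that may change from line to line. They depend at most on the parameter $\beta$ of Section III.

## II. GNE Problem and Its Frequency-Domain Formulation

**Assumption 1.** Each of $n$ players chooses $x^i\in\mathbb R$ and observes the component $y^i$ of the residual
$$\mathbf y=G\mathbf x+\mathbf e .$$
The interaction matrix $G\in\mathbb R^{n\times n}$ is invertible.

When $G$ has a positive diagonal, this describes two subclasses of the games in [1].

- *Coupled costs.* There are no constraints, and $J_i=x^iy^i-\frac12G_{ii}(x^i)^2$. This cost is strictly convex in $x^i$, with partial derivative $y^i$.
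- *Individual constraints.* The costs are $J_i=\frac12(x^i)^2$, and player $i$ has the constraint $y^i=0$.

In both cases the unique GNE is $\mathbf x^*=-G^{-1}\mathbf e$. The cost value and constraint violation of player $i$ are functions of $(x^i,y^i)$. Our feedback is therefore at least as informative as the zero-order feedback of [1].

**Definition 1.** A *scheme of period $p$* has finitely many units and finitely many real signals. The signals are the observations $y^i$, the actions $x^i$, and messages. Unit $j$ has a state $s_j(t)$ of any finite dimension. It reads a fixed set of signals and writes a fixed set of actions and messages. Round $t$ proceeds as follows.

1. Each action or message is a sum of contributions from its writers. The contribution of unit $j$ is a function of $s_j(t)$.
2. The game produces $\mathbf y(t)$.
3. Unit $j$ computes $s_j(t+1)$ from $s_j(t)$ and the signals it reads.

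All these functions are differentiable and depend on $t$ only through $t \bmod p$. They, and the sets of signals read and written, may depend on $G$ in any way. A *link* is an ordered pair of signals such that some unit reads the first and writes the second.

Two architectures are of particular interest. In both, player $i$ is a unit that reads $y^i$, writes $x^i$, and otherwise handles only messages.

- In a *network of bandwidth $b$*, the players are the only units. Each reads at most $b$ messages and writes at most $b$ messages. There are at most $n(b+1)^2$ links.
- With an *aggregator of bandwidth $r$*, the players contribute to $r$ sums. One further unit reads these sums and broadcasts $r$ numbers. There are at most $n+2nr+2r^2$ links.

**Definition 2.** A scheme is *$\Theta$-settling* on $G$ if, for some $\mathbf e$, its states have a $p$-periodic closed-loop trajectory, with residuals $\bar{\mathbf y}(t)$, that has the following property. For every round $t_0$ and all sufficiently small $\mathbf v$, replacing $\mathbf e$ by $\mathbf e+\mathbf v$ from round $t_0$ onward gives
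$$\|\mathbf y(t)-\bar{\mathbf y}(t)\|\le\Theta\exp\big(-(t-t_0)/\Theta\big)\|\mathbf v\|,\qquad t\ge t_0. \tag{1}$$

Usually $\bar{\mathbf y}=0$. The scheme then rests at the GNE, and (1) says that it finds a slightly displaced GNE at a geometric rate. Allowing $\bar{\mathbf y}\ne0$ covers periodic probing. The number $\Theta$ bounds both the overshoot and the time constant, and $t=t_0$ shows that $\Theta\ge1$. Constant-step gradient play, momentum, extragradient, primal-dual and consensus-based iterations all fit Definition 1.

We now encode schemes geometrically. Fix $p$ and $D\ge n$. Consider all matrices
$$K=-E_0(I-T_2)^{-1}T_1. \tag{2}$$
Here $[T_1,T_2]$ is a $2D\times(n+2D)$ array of complex $p\times p$ blocks, at most $D$ of which are nonzero, and $E_0$ extracts the first $n$ block rows. Let $\mathcal L_{D,p}$ be the closure of the set of graphs of these $K$, in the Grassmannian of $N$-dimensional subspaces of $\mathbb C^{2N}$. This set does not depend on $G$.

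Call $R\in\mathbb C^{N\times N}$ *admissible* if the column space of
$$\begin{bmatrix}I-\hat GR\\R\end{bmatrix}$$
lies in $\mathcal L_{D,p}$. This stacked matrix always has rank $N$, so the admissible matrices form a closed set. The set is invariant under $R\mapsto R^X$, because conjugating every block in (2) by $X$ preserves zero blocks.

**Proposition 1.** *Let $\|G^{-1}\|\le1/7$, and let a scheme of period $p$ with at most $D$ links be $\Theta$-settling on $G$. Then there are a matrix function $R(z)$, holomorphic near the closed unit disc, and a point $0<z_*\le1-1/(4\Theta)$ such that:*

1. *$R(z)$ is admissible and $\|R(z)\|\le2p\Theta^2$ for $|z|\le1$;*
2. *$R(0)$ is strictly triangular;*
3. *$R(z_*)(\mathbf v\otimes\mathbf 1)=G^{-1}\mathbf v\otimes\mathbf 1$ for all $\mathbf v$, where $\mathbf 1\in\mathbb C^p$ is the vector of ones.*

*Proof.* Linearize along the periodic trajectory. Let $\Phi(t,t_0)$ be the derivative of $\mathbf y(t)$ with respect to $\mathbf v$ at $\mathbf v=0$, with $\Phi(t,t_0)=0$ for $t<t_0$. By (1), $\|\Phi(t,t_0)\|\le\Theta\exp(-(t-t_0)/\Theta)$.

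Stack $p$ consecutive samples of each signal and take generating functions in a variable $w$. The transfer matrix $S$ from $\mathbf e$ to $\mathbf y$ has the $n\times n$ blocks
$$S(w)_{\mu\nu}=\sum_{j\ge0}w^j\big[\Phi(jp+\mu,\nu)-\Phi(jp+\mu,\nu+1)\big],\qquad 0\le\mu,\nu<p.$$
The $j$th coefficient has norm at most $4\Theta\exp(-j/\Theta)$. Put $z_*=\exp(-1/(2\Theta))$. Then $S$ is holomorphic near the disc $|w|\le1/z_*$, and $\|S\|\le12p\Theta^2$ on that disc. At $w=1$, the sum over $\nu$ and $j$ telescopes by periodicity, so $S(1)(\mathbf v\otimes\mathbf 1)=0$. Define
$$R(z)=\hat G^{-1}\big(I-S(z/z_*)\big).$$
The norm bound and item 3 follow.

A message with no incoming link does not respond to the perturbation and can be discarded. The vector $\mathbf u$ of actions and remaining messages has at most $2D$ entries, and we pad it with zeros. It satisfies $\mathbf u=T_1(w)\mathbf y+T_2(w)\mathbf u$, where $T_1,T_2$ are rational and have nonzero blocks only at links. Written signals depend only on earlier rounds, so $T_1(0)$ and $T_2(0)$ are strictly lower triangular in the indices $\mu,\nu$.

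Thus $\mathbf x=-K(w)\mathbf y$ with $K$ as in (2), and $S=(I+\hat GK)^{-1}$. It follows that $I-\hat GR=S$ and $R=KS$, which proves item 2. It also proves admissibility outside a finite set of points, and continuity covers these points. ∎

## III. Lower Bound for Stationary Schemes

Fix $\beta\ge10$ and let
$$G=\beta O+W.$$
Here $O$ is Haar distributed on $SO(n)$, and $W$ is independent of $O$ with independent $\mathcal N(0,1/n)$ entries. We also use an auxiliary independent matrix $Z$ with independent circular complex Gaussian entries of variance $1/n$.

Until Theorem 1, $n$ is large and we consider only pairs $(D,p)$ such that
$$D\ge n,\qquad \eta:=(D/n^2)^{1/9},\qquad p^6\eta\le(\log n)^{-3}. \tag{3}$$
In particular, $1/n\le\eta^9$ and $p\le n$.

### A. Potential Estimations

A *frame* is a pair $L=(Q,P)$ of $N\times N$ matrices whose vertical stack has rank $N$. For $H\in\mathbb C^{n\times n}$, put $A=Q+\hat HP$ and $\Sigma=A^*A+\eta^2P^*P\succ0$. Define
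$$\phi(L,H)=\log\det\Sigma,\qquad Y=P\Sigma^{-1}A^*,$$
$$M_1=\eta^{-1}(I-A\Sigma^{-1}A^*),\qquad M_2=\eta P\Sigma^{-1}P^*,$$
$$m_j=\tau(M_j)\succeq0,\qquad q(L,H)=\operatorname{tr}(m_1m_2).$$

If $L$ and $H$ depend holomorphically on a complex variable, then $\phi$ is subharmonic in it. Indeed, by Cauchy–Binet, $\det\Sigma$ is a sum of squared moduli of holomorphic functions.

Changing the basis of the column space of $L$ leaves $M_1,M_2,Y$ unchanged and adds to $\phi$ a constant independent of $H$. By density, estimates invariant under such changes need only be proved for $P=I$. In that case
$$\mathcal R:=\begin{bmatrix}\eta I&A\\-A^*&\eta I\end{bmatrix}^{-1}=\begin{bmatrix}M_1&-Y^*\\Y&M_2\end{bmatrix},\qquad\phi=-\log\det\mathcal R. \tag{4}$$
Hence $M_1,M_2,Y$ have norm at most $1/\eta$. The resolvent identity gives the following Lipschitz constants in $H$, with Frobenius norms throughout:
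$$\phi:\ Cp\sqrt n\,\eta^{-1},\qquad m_j:\ C\sqrt{p/n}\,\eta^{-2},\qquad q:\ Cp\,n^{-1/2}\eta^{-3}. \tag{5}$$

For fixed $O$ and real $s$, define
$$\Psi(L,s)=\mathbb E_Z\,\phi(L,\beta O+e^sZ),\qquad k(L)=\mathbb E_Z\,q(L,\beta O+Z).$$
The point of the next lemma is that the coefficient of $s^2$ in (7) contains no negative power of $\eta$.

**Lemma 1.** *For every fixed $O$ and $L$,*
$$|\mathbb E_W\phi(L,G)-\Psi(L,0)|\le N\eta,\qquad|\mathbb E_Wq(L,G)-k(L)|\le\eta,\qquad k(L)\le p+\eta. \tag{6}$$
*Moreover, for $|s|\le1/2$,*
$$|\Psi(L,s)-\Psi(L,0)-2nk(L)s|\le2Ns^2+N\eta. \tag{7}$$

*Proof.* Take $P=I$. In Appendix E we construct a bounded function $\rho$ on $(0,3]$ with
$$0\le(t^2\rho(t))'\le p \tag{8}$$
such that, for both $V=W$ and $V=Z$,
$$\Big|\mathbb E_Vq(L,\beta O+\sqrt tV)-\rho(t)\Big|+\Big|\frac1n\frac{d}{dt}\mathbb E_V\phi(L,\beta O+\sqrt tV)-\rho(t)\Big|\le\frac\eta{10}. \tag{9}$$
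Integrating (8) gives $0\le t\rho(t)\le p$. Then (6) follows by evaluating (9) at $t=1$ and by integrating it over $(0,1]$.

For $t=e^{2s}$, we have $\frac d{ds}(t\rho)=2\big((t^2\rho)'-t\rho\big)\in[-2p,2p]$. Thus (9) gives $|\partial_s\Psi(L,s)-2nk(L)|\le4N|s|+n\eta$. Integration proves (7). ∎

A scheme is chosen after $G$ is drawn, so we need estimates that hold for all of $\mathcal L_{D,p}$ at once. Evaluating all matrices at $H=G$, put
$$\zeta(L)=\beta\,\tau(Y\hat O),\qquad\Delta(L)=\zeta-\zeta^2-\beta^2m_2m_1.$$

**Lemma 2.** *With probability tending to one, $\|W\|\le3$ and the following holds for every pair satisfying (3) and every frame with column space in $\mathcal L_{D,p}$:*
$$|\phi(L,G)-\Psi(L,0)|\le3N\eta,\qquad|q(L,G)-k(L)|\le3\sqrt\eta,\qquad\|\Delta(L)\|\le\frac{3\eta}{\sqrt{\log n}}. \tag{10}$$

*Proof.* The bound on $\|W\|$ is standard [21].

*Step 1: the mean of $\Delta$.* Fix $W$ and a frame with $P=I$, and put $Y_0=\beta Y\hat O$. Let $\Omega=E_{ij}-E_{ji}$, where the $E_{ij}$ are matrix units. From (4), $dY=M_2(dA)^*M_1-Y(dA)Y$. Invariance of Haar measure under $O\mapsto O\exp(u\Omega)$ therefore gives
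$$\mathbb E_O\big[Y_0\hat\Omega-Y_0\hat\Omega Y_0-\beta^2M_2\hat\Omega\,\hat O^\top M_1\hat O\big]=0.$$
Multiply on the right by $\hat\Omega$, sum over $i<j$, and apply $\tau/n$. We use $\tau(\hat O^\top M_1\hat O)=m_1$ and the identity
$$\sum_{i<j}\hat\Omega B\hat\Omega=B^\flat-n\,I_n\otimes\tau(B).$$
The terms without $\flat$ add up to $-\mathbb E_O\Delta$. Bounding the others yields
$$\|\mathbb E_O\Delta\|\le \frac{Cp}{n\eta^2}\le\frac{\eta}{\sqrt{\log n}}.$$

*Step 2: one frame.* As in (5), the entries of $\Delta$ are $C\sqrt{p/n}\,\eta^{-3}$-Lipschitz in $O$. Apply Lemma 5 in Appendix A to $\phi$ and $q$ as functions of $W$, with deviations $N\eta$ and $\sqrt\eta$. Apply it to each entry of $\Delta$ as a function of $O$, with deviation $\eta/(p\sqrt{\log n})$. By (3), the total failure probability is at most
$$Cp^2\exp\Big(-\frac{c\,n^2\eta^8}{p^3\log n}\Big)\le Cp^2\exp(-cDp^2\log^2n). \tag{11}$$

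*Step 3: a net.* For each fixed $a>0$, we claim that $\mathcal L_{D,p}$ has an $n^{-a}$-net of size $\exp(O(Dp^2\log n))$, with distances measured between orthogonal projections.

There are at most $(6D^2)^D$ choices of $D$ block positions in (2). Fix one. The real and imaginary parts of the entries of the projection onto the graph of $K$ are rational functions of $2Dp^2$ real variables. By Cramer's rule, they have degree $n^{O(1)}$ and a common positive denominator. Compare each of them with every point of a grid of mesh $n^{-a-3}$ in $[-1,1]$. These comparisons are the signs of $n^{O(1)}$ polynomials. Parameters with the same signs give projections within $n^{-a}/2$ of each other. Lemma 6 in Appendix B now proves the claim.

For an orthonormal frame, $\Sigma\succeq\eta^2(2+\|H\|)^{-2}I$. So $\phi$, $q$ and $\Delta$ are Lipschitz in that frame, with constants polynomial in $n$ and $\|H\|$. Taking expectations, $\Psi(\cdot,0)$ and $k$ have Lipschitz constants polynomial in $n$. Nearby subspaces have comparably close orthonormal frames. For large fixed $a$, it is therefore enough to control the points of the net.

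A union bound in (11), over the net and over the at most $n^3$ pairs $(D,p)$, tends to zero. Combining this with (6) and Step 1 proves (10). ∎

### B. Estimations along a Scheme

Fix $(O,W)$ in the event of Lemma 2. Then $\|G^{-1}\|\le1/7$. Fix a $\Theta$-settling scheme of period $p$ with at most $D$ links, and put
$$\ell=\log(n\Theta),\qquad\delta=\sqrt{\eta p\ell}.$$
We identify a matrix $R$ with the frame $(I-\hat GR,R)$, so that $A=I+(\hat H-\hat G)R$. In particular,
$$g(R):=\phi(R,G)=\log\det(I+\eta^2R^*R)\ge0.$$
Writing $g$ in terms of singular values shows that $|g(R)-g(R')|\le N\|R-R'\|$.

Suppose that $R$ preserves $U$. Let $R[\lambda]$ be obtained by multiplying its off-diagonal block, with respect to $U\oplus U^\perp$, by $\lambda\in\mathbb C$. For $\lambda\ne0$ this is $R^X$, where $X$ equals $\lambda$ on $U$ and $1$ on $U^\perp$. So $R[\lambda]$ is admissible whenever $R$ is, including at $\lambda=0$. The function $\phi(R[\lambda],H)$ is subharmonic on $\mathbb C$ and, by unitary invariance, depends only on $|\lambda|$. Hence
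$$\phi(R[\lambda],H)\le\phi(R,H)\qquad\text{for all }H\text{ and }0\le\lambda\le1. \tag{12}$$

**Lemma 3.** *If $R$ is admissible and $\|R\|\le2p\Theta^2$, then $g(R^X)\le CN\delta^2$ for some invertible $X$.*

*Proof.* Let $g_*=\inf_Xg(R^X)$, and choose $X$ with $g(R^X)\le g_*+1$. By unitary invariance, we may take $X$ positive definite, with eigenvalues $\xi_1\ge\dots\ge\xi_p$. We work in its eigenbasis.

We first bound the condition number. Put $\Lambda=4Np^3\Theta^2$. If $\xi_j/\xi_{j+1}>\Lambda$, divide $\xi_1,\dots,\xi_j$ by the factor that makes this ratio equal to $\Lambda$. Split $R^X$ into blocks after index $j$. The diagonal blocks do not change, and the upper right block is multiplied by a number in $(0,1)$. Both before and after the change, the lower left block has norm at most $p\|R\|/\Lambda\le1/(2Np)$. Deleting that block, applying (12), and restoring it shows that $g$ increases by at most $1/p$. After treating all $j$, we obtain $X_0$ with
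$$g(R^{X_0})\le g_*+2,\qquad\operatorname{cond}X_0\le\Lambda^p.$$

Next, minimize $g(R^{TX_0})+\log\operatorname{cond}T$ over invertible $T$. This function is invariant under scaling of $T$, and its sublevel sets within $\|T\|=1$ are compact. So a minimizer exists, and it satisfies $\log\operatorname{cond}T\le2$. Put $R'=R^{TX_0}$. Then $\log(1+\|R'\|^2)\le Cp\ell$.

Evaluate $m_1,m_2,q$ at $(R',G)$. For Hermitian $B\in\mathbb C^{p\times p}$, differentiation gives
$$\frac d{du}\,g\big((R')^{\exp(uB)}\big)\Big|_{u=0}=2n\eta\operatorname{tr}\big(B(m_2-m_1)\big).$$
The penalty changes by at most $2|u|\|B\|$, so this derivative has modulus at most $2\|B\|$. Take $B=m_1$. Since $R'$ is admissible, (6) and (10) give
$$\operatorname{tr}m_1^2\le q+\frac1{n\eta^2}\le4p.$$
Hence $\operatorname{tr}m_1\le2p$.

Let $a_j$ be the eigenvalues of $\eta^2R'^*R'$. Then
$$\sum_j\frac{a_j}{1+a_j}=n\eta\operatorname{tr}m_1\le2N\eta.$$
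The inequality $\log(1+a)\le\frac a{1+a}\big(1+\log(1+a)\big)$ now yields $g(R')\le CN\eta p\ell$. ∎

**Lemma 4.** *Suppose that $\delta\le1/2$, and let $R(z)$ and $z_*$ be as in Proposition 1. There is an invertible holomorphic $X(z)$ on the open unit disc such that $\tilde R(z)=R(z)^{X(z)}$ satisfies*
$$\Psi(\tilde R(z),\delta)\le CN\ell\delta^2,\qquad0\le z\le z_*. \tag{13}$$

*Proof.* *Step 1: holomorphic rescaling.* Apply Lemma 3 at each point of the unit circle. By continuity and compactness, and after enlarging $C$, the rescaling $X_0(z)$ can be chosen constant on each of finitely many arcs. Lemma 7 in Appendix C gives a holomorphic $X$, bounded and with bounded inverse, whose boundary values satisfy $X^*X=X_0^*X_0$ almost everywhere.

The value $g(R^X)$ depends on $X$ only through $X^*X$. Thus $g(\tilde R(z))$ is a bounded subharmonic function whose radial limits are at most $CN\delta^2$ almost everywhere. The same bound then holds throughout the disc.

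Write $k(z)=k(\tilde R(z))$, which is continuous. From (7), (10) and $\eta\le\delta^2$,
$$|\Psi(\tilde R(z),s)-2nk(z)s|\le CN\delta^2\qquad\text{for }|z|<1,\ |s|\le\delta. \tag{14}$$

*Step 2: the value at zero.* The matrix $\tilde R(0)$ is strictly triangular, so $\det A=1$ for every $H$. Therefore $\phi(\tilde R(0),H)\ge0$ and $\Psi(\tilde R(0),-\delta)\ge0$. By (14), $k(0)\le Cp\delta$.

*Step 3: slow variation.* Take a circle in the open unit disc with center $z_0$. Let $f$ be a polynomial such that $\sigma=\operatorname{Re}f$ satisfies $|\sigma|\le\delta$ on the circle. Since the law of $Z$ is invariant under multiplication by unimodular numbers,
$$\Psi(\tilde R(z),\sigma(z))=\mathbb E_Z\,\phi\big(\tilde R(z),\beta O+e^{f(z)}Z\big).$$
This function is subharmonic. Its sub-mean inequality, the mean value property of $\sigma$, and (14) give
$$\operatorname{avg}\big[(k(z_0)-k(z))\,\sigma(z)\big]\le Cp\delta^2,$$
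where the average is over the circle. Let $\sigma$ run through the Fejér means of $\delta\operatorname{sign}(k(z_0)-k(z))$. In the limit,
$$\operatorname{avg}|k(z)-k(z_0)|\le Cp\delta.$$
Integrating over radii gives the same bound for the area average over any open disc centered at $z_0$ and contained in the unit disc.

Now let $0\le z_0\le z_1<1$ with $1-z_1\ge(1-z_0)/2$. The discs with centers $z_j$ and radii $1-z_j$ are nested, and their areas differ by a factor of at most $4$. Averaging over the smaller one gives $|k(z_1)-k(z_0)|\le Cp\delta$.

Every point of $[0,z_*]$ is reached from $0$ in at most $1+\log_2(4\Theta)$ such steps. So $k(z)\le Cp\ell\delta$ on this interval, and (14) proves (13). ∎

### C. Main Result

**Theorem 1.** *For every $\beta\ge10$ there is $c>0$ such that the following holds with probability tending to one as $n\to\infty$. The matrix $G=\beta O+W$ has condition number at most $(\beta+3)/(\beta-3)$. For all $p\ge1$ and $D\ge n$, every scheme of period $p$ with at most $D$ links that is $\Theta$-settling on $G$ satisfies*
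$$\log(n\Theta)\ge\frac c{p^2}\Big(\frac{n^2}D\Big)^{1/27}. \tag{15}$$

*Proof.* Work in the event of Lemma 2. The singular values of $G$ lie in $[\beta-3,\beta+3]$. If (3) fails, then $p^{-2}(n^2/D)^{1/27}<\log n$, and (15) holds for every $c\le1$. So assume (3). It suffices to prove
$$p\ell\delta\ge c, \tag{16}$$
since this gives $\ell\ge c\,p^{-1}\eta^{-1/3}$. We may therefore assume $\delta\le1/2$.

*Step 1: a path on which $q$ is small.* We extend the path $\tilde R(z)$, $0\le z\le z_*$, at both ends.

The matrix $\tilde R(0)$ is strictly triangular. Apply the deformation $R[\lambda]$, with $\lambda$ going from $1$ to $0$, to each subspace of its flag in turn. This joins $\tilde R(0)$ to $0$.

The matrix $\tilde R(z_*)$ preserves $U=\operatorname{span}(X(z_*)\mathbf 1)$ and acts as $G^{-1}$ on $\mathbb C^n\otimes U$. The same deformation joins it to a block diagonal matrix $R_{\rm end}=G^{-1}\oplus R''$.

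We obtain a continuous path of admissible matrices from $0$ to $R_{\rm end}$. By (12) and (13), every $R$ on it satisfies $\Psi(R,\delta)\le CN\ell\delta^2$. By (10), it also satisfies $\Psi(R,0)\ge g(R)-3N\eta\ge-3N\eta$. Now (7) gives $k(R)\le Cp\ell\delta$. Applying (10) again,
$$q(R,G)\le Cp\ell\delta\quad\text{along the whole path}. \tag{17}$$

*Step 2: an eigenvalue crosses the line $\operatorname{Re}=1/2$.* At $R=0$ we have $\zeta=0$. At $R_{\rm end}$, the matrix $Y=R(I+\eta^2R^*R)^{-1}$ is block diagonal, and its first block is real and within $\eta^2$ of $G^{-1}$. Moreover, $\beta G^{-1}O=I-G^{-1}W$ and $\|G^{-1}W\|\le3/7$. So $\zeta(R_{\rm end})$ has a real eigenvalue of at least $4/7-\beta\eta^2>1/2$.

By continuity, at some point of the path $\zeta$ has an eigenvalue $\frac12+iu$ with $u$ real. At that point, $\zeta-\zeta^2$ has the eigenvalue $\lambda=\frac14+u^2\ge\frac14$.

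*Step 3: $q$ is large at the crossing.* Suppose that $\beta^2q\le1/8$ there. Put $B_1=\beta^2m_2^{1/2}$ and $B_2=m_2^{1/2}m_1$. Then $\|B_1\|\le\beta^2\eta^{-1/2}$ and $\|B_2\|\le\sqrt{q/\eta}$. The matrix $B_2B_1$ is positive semidefinite with trace at most $1/8$. Therefore
$$(\lambda I-\beta^2m_2m_1)^{-1}=\lambda^{-1}\big(I+B_1(\lambda I-B_2B_1)^{-1}B_2\big)$$
has norm at most $C/\eta$. Since $\|\Delta\|\le3\eta/\sqrt{\log n}$, the matrix
$$\lambda I-(\zeta-\zeta^2)=\lambda I-\beta^2m_2m_1-\Delta$$
is invertible for large $n$. This contradicts Step 2.

Hence $q>1/(8\beta^2)$ at the crossing, and (17) proves (16). ∎

**Corollary 1.** *Fix $\kappa>1$ and $0<\varepsilon\le1/2$. For all large $n$, there is a matrix $G$ with positive diagonal and $\operatorname{cond}G\le\kappa$ that has the following property. Let a scheme of period $p\le n^{\varepsilon/100}$ use either a network of bandwidth $b\le n^{1/2-\varepsilon}$ or an aggregator of bandwidth $r\le n^{1-\varepsilon}$. If it is $\Theta$-settling on $G$, then*
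$$\Theta\ge\exp(n^{\varepsilon/60}).$$

*Proof.* Take $\beta$ large in Theorem 1. The diagonal entries of $G$ are almost surely nonzero, so changing the signs of some columns makes them positive. This only relabels some actions $x^i$ as $-x^i$. It does not affect $p$, $D$, $\Theta$ or the condition number. Both architectures have at most $5n^{2-\varepsilon}$ links, and $\frac1{27}-\frac2{100}>\frac1{60}$. ∎

**Remark 1.** The corollary applies to both games listed after Assumption 1. Each of the two relaxations made in [1] therefore creates the obstruction on its own. In the game with individual constraints, the costs are even decoupled and strongly convex.

**Remark 2.** Without communication and for fixed $p$, (15) gives $\Theta\ge\exp(\Omega(n^{1/27}))$. Convergent schemes without communication do exist on these games. The leading principal minors of $G$ are almost surely nonzero, so by [7] some diagonal scaling of $G$ has only positive eigenvalues. The theorem shows that neither memory nor tuning makes such a scheme efficient.

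**Remark 3.** The bound concerns the larger of the overshoot and the time constant. It does not exclude quick convergence after an exponentially large transient. It is asymptotic in $n$, and we do not claim that the exponent $1/27$ is optimal.

## IV. Examples of Fast Schemes

The following schemes show that both bandwidth exponents are sharp, that non-monotonicity of the residual map matters, and that some restriction on the period is necessary.

**Proposition 2.** *Let $G$ be invertible with condition number $\kappa$. There are $\Theta$-settling schemes with the following parameters, where all implied constants are absolute.*

| | Condition on $G$ | Communication | Period | $\Theta$ |
|---|---|---|---|---|
| (a) | none | network, $b=O(\sqrt n)$ | $1$ | $O(1)$ |
| (b) | none | aggregator, $r=n$ | $1$ | $O(1)$ |
| (c) | $G+G^\top\succeq0$ | none | $2$ | $O(\kappa^2)$ |
| (d) | none | aggregator, $r=1$ | $3n$ | $O(n+\kappa)$ |

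*Proof.* (a) We use the standard two-dimensional layout for matrix–vector products [20]. Divide the players into $\lfloor\sqrt n\rfloor$ groups of size $O(\sqrt n)$. This divides $G^{-1}$ into at most $n$ blocks, which we assign to distinct players. The residuals observed in round $t$ are sent to the holders of the relevant blocks in round $t+1$. The partial products are returned in round $t+2$. Each player handles $O(\sqrt n)$ messages per round, and the players can implement
$$\mathbf x(t+3)=\mathbf x(t+2)-\tfrac18G^{-1}\mathbf y(t).$$
After a shift, the first three residuals equal $\mathbf v$, and then $\mathbf y(t+3)=\mathbf y(t+2)-\frac18\mathbf y(t)$. The characteristic roots are $\frac12$ and $(1\pm\sqrt5)/4$, all inside the unit disc.

(b) Use the same recursion, with the $n$ entries of $G^{-1}\mathbf y$ as the aggregated sums.

(c) Use extragradient play with step $\gamma=1/(2\|G\|)$. One iteration maps $\mathbf y$ to $\mathbf y^+=(I-\gamma G+\gamma^2G^2)\mathbf y$. The usual extragradient inequality gives
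$$\|\mathbf y^+\|^2\le\|\mathbf y\|^2-\tfrac34\gamma^2\|G\mathbf y\|^2\le\Big(1-\frac3{16\kappa^2}\Big)\|\mathbf y\|^2.$$
The intermediate round, or a shift in the middle of an iteration, costs only a constant factor.

(d) Treat the players cyclically, spending three rounds on each. For player $i$, the aggregator returns $(G^{-1}\mathbf y)^i=x^i-x^{*,i}$, which that player subtracts. All coordinates are exact within $3n+2$ rounds of the shift. Until then, $\|\mathbf y\|\le\kappa\|\mathbf v\|$. ∎

**Remark 4.** The mechanism of [1] escapes Theorem 1 through randomization. In the present model, let $\boldsymbol\xi$ have independent uniform signs, and update
$$\mathbf x^+=\mathbf x-\gamma\langle G\boldsymbol\xi,\mathbf y\rangle\boldsymbol\xi,\qquad\gamma=\frac1{n\|G\|^2}.$$
The vector $G\boldsymbol\xi$ is a difference of two observed residuals, so the inner product is one aggregated sum. With $\mathbf d=\mathbf x-\mathbf x^*$,
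$$\mathbb E\|\mathbf d^+\|^2=\|\mathbf d\|^2-2\gamma\|G\mathbf d\|^2+n\gamma^2\|G^\top G\mathbf d\|^2\le\Big(1-\frac1{n\kappa^2}\Big)\|\mathbf d\|^2.$$

## V. Conclusion

For deterministic differentiable schemes with short periods, equilibrium seeking in general quadratic games has sharp communication exponents: $1/2$ for the bandwidth per player in a network, and $1$ for an aggregator. Below them, the overshoot or the time constant is exponential in a power of $n$ on some games with condition number arbitrarily close to one. This holds regardless of memory, network design and knowledge of the interactions. Two questions remain open: the optimal exponent in (15), and the shortest period for which constant bandwidth suffices.

## Appendix

### A. Concentration of measure

**Lemma 5** ([21, Sections 2.3 and 4.4]). *Let $V$ be one of $W$, $Z$ and $O$. If a scalar function $f$ is $\Lambda$-Lipschitz in the Frobenius norm, then*
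$$\mathbb P\big(|f(V)-\mathbb Ef(V)|\ge u\big)\le C\exp(-cnu^2/\Lambda^2).$$
*In particular, $\operatorname{Var}f(V)\le C\Lambda^2/n$.*

### B. Warren's theorem

**Lemma 6** ([22]). *Consider $m$ real polynomials of degree at most $d$ in $\nu\le m$ real variables. Their signs form at most $(8edm/\nu)^\nu$ distinct vectors in $\{-1,0,1\}^m$.*

The condition $m\ge\nu$ can always be met by repeating polynomials.

### C. Matrix spectral factorization

**Lemma 7** ([23]). *Let $h$ be a measurable positive definite matrix function on the unit circle, with $h$ and $h^{-1}$ bounded. There is a holomorphic matrix function $X$ on the open disc, with $X$ and $X^{-1}$ bounded, whose radial limits satisfy $X^*X=h$ almost everywhere.*

### D. The matrix Dyson equation

Write $\operatorname{Re}\Xi=(\Xi+\Xi^*)/2$.

**Lemma 8** ([24, Theorem 2.1]). *Let $\mathcal S$ be a linear map on square matrices that preserves positive definiteness, and let $\operatorname{Re}\Xi\succ0$. The equation $\mathcal M=(\Xi+\mathcal S\mathcal M)^{-1}$ has exactly one solution with $\operatorname{Re}\mathcal M\succ0$. This solution is the limit of the fixed-point iteration started at $I$, and $\|\mathcal M\|\le\|(\operatorname{Re}\Xi)^{-1}\|$.*

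The iterates are holomorphic and locally uniformly bounded in $\Xi$. Hence the solution is holomorphic in $\Xi$.

### E. More details on (8) and (9)

Fix $L=(Q,I)$ and $O$, and put $B=Q+\beta\hat O$. Define
$$\Xi=\begin{bmatrix}\eta I&B\\-B^*&\eta I\end{bmatrix},\qquad\mathcal S\mathcal M=\begin{bmatrix}I_n\otimes\tau(\mathcal M_{22})&0\\0&I_n\otimes\tau(\mathcal M_{11})\end{bmatrix}.$$
For $t>0$, let $\mathcal M=\mathcal M_t(\Xi)$ solve $\mathcal M=(\Xi+t\mathcal S\mathcal M)^{-1}$ as in Lemma 8. It is smooth in $t$, since $\mathcal M_t(\Xi)=t^{-1/2}\mathcal M_1(t^{-1/2}\Xi)$.

With $J=\operatorname{diag}(I,-I)$, the matrix $J\mathcal M^*J$ solves the same equation. By uniqueness,
$$\mathcal M=\begin{bmatrix}\mathsf M_1&-\mathsf Y^*\\\mathsf Y&\mathsf M_2\end{bmatrix},\qquad\mathsf M_1,\mathsf M_2\succ0.$$
Put $\mu_j=\tau(\mathsf M_j)$ and $\rho(t)=\operatorname{tr}(\mu_1\mu_2)$. Then $0\le\rho\le p/\eta^2$.

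*Proof of (8).* On Hermitian $p\times p$ matrices, with $\langle u,v\rangle=\operatorname{tr}(uv)$, define
$$\mathcal A_ju=\tau(\mathsf M_j\check u\mathsf M_j),\qquad\mathcal Yu=\tau(\mathsf Y\check u\mathsf Y^*),\qquad\mathcal Y^*u=\tau(\mathsf Y^*\check u\mathsf Y).$$
These maps preserve positive semidefiniteness. The $\mathcal A_j$ are self-adjoint, and $\mathcal Y^*$ is the adjoint of $\mathcal Y$.

The identity $\operatorname{Re}\mathcal M=\mathcal M(\eta I+t\mathcal S\mathcal M)\mathcal M^*$ gives
$$t\mathcal Y\mu_2+t\mathcal A_2\mu_1\preceq\mu_2,\qquad t\mathcal Y^*\mu_1+t\mathcal A_1\mu_2\preceq\mu_1. \tag{18}$$
Let $u=(t\mu_2)'$ and $v=(t\mu_1)'$. Differentiating the Dyson equation gives $\mathcal M'=-\mathcal M\operatorname{diag}(\check u,\check v)\mathcal M$. Therefore
$$u=\mu_2+t\mathcal Yu-t\mathcal A_2v,\qquad v=\mu_1+t\mathcal Y^*v-t\mathcal A_1u. \tag{19}$$
By the product rule,
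$$(t^2\rho)'=t\langle u,\mu_1\rangle+t\langle v,\mu_2\rangle. \tag{20}$$

Now fix $t$. For invertible $X$, the relations (18) and (19) and the value (20) are preserved by the simultaneous substitutions
$$(u,\mu_2,\mathsf M_2)\mapsto(XuX^*,\,X\mu_2X^*,\,\check X\mathsf M_2\check X^*),\qquad\mathsf Y\mapsto\check X\mathsf Y\check X^{-1},$$
$$(v,\mu_1,\mathsf M_1)\mapsto(X^{-*}vX^{-1},\,X^{-*}\mu_1X^{-1},\,\check X^{-*}\mathsf M_1\check X^{-1}).$$
Taking $X=(\mu_2^{1/2}\mu_1\mu_2^{1/2})^{1/4}\mu_2^{-1/2}$, we may assume that $\mu_1=\mu_2=\mu\succ0$.

Put $\mathcal A=\mathcal A_1+\mathcal A_2$ and $\mathcal T=\frac t2(\mathcal Y+\mathcal Y^*+\mathcal A)$. By (18), $\mathcal T\mu\preceq\mu$. Every Hermitian matrix lies between two multiples of $\mu$, so the powers of $\mathcal T$ are bounded. Since $\mathcal T$ is self-adjoint, its norm is at most one. Thus every Hermitian $w$ satisfies
$$\langle w,w\rangle-t\langle w,\mathcal Yw\rangle\ge\tfrac t2\langle w,\mathcal Aw\rangle.$$
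Pair the two equations in (19) with $u$ and $v$ respectively, and add. The last inequality gives
$$\langle u+v,\mu\rangle\ge\tfrac t2\langle u,\mathcal Au\rangle+\tfrac t2\langle v,\mathcal Av\rangle+t\langle u,\mathcal Av\rangle=\tfrac t2\langle u+v,\mathcal A(u+v)\rangle.$$
By Cauchy–Schwarz,
$$\langle w,\mathcal A_jw\rangle=\frac1n\big\|\mathsf M_j^{1/2}\check w\mathsf M_j^{1/2}\big\|_F^2\ge\frac{\big(\operatorname{tr}(\mathsf M_j\check w)\big)^2}{nN}=\frac{\langle w,\mu\rangle^2}p.$$
So $\theta=t\langle u+v,\mu\rangle$ satisfies $\theta\ge\theta^2/p$, which means $0\le\theta\le p$. By (20), this is (8). ∎

*Proof of (9).* Let $0<t\le3$ and $V\in\{W,Z\}$. The matrix in (4) is
$$\mathcal R=(\Xi+\sqrt t\,\mathbf V)^{-1},\qquad \mathbf V=\begin{bmatrix}0&\hat V\\-\hat V^*&0\end{bmatrix}.$$
Gaussian integration by parts gives
$$\mathbb E[\mathbf V\mathcal R]=\sqrt t\,\mathbb E\big[(\mathcal S\mathcal R+\mathcal N)\mathcal R\big]. \tag{21}$$
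Here $\mathcal N=0$ for $V=Z$, whereas for $V=W$,
$$\mathcal N=-\frac1n\begin{bmatrix}0&\mathcal R_{21}^\flat\\\mathcal R_{12}^\flat&0\end{bmatrix}.$$
In both cases $\|\mathcal N\|\le p/(n\eta)$. Taking traces,
$$\frac1n\frac d{dt}\mathbb E\phi=\frac{\mathbb E\operatorname{tr}(\mathbf V\mathcal R)}{2n\sqrt t}=\mathbb Eq+O\Big(\frac{p^2}{n\eta^2}\Big). \tag{22}$$

Applying (5) and Lemma 5 entrywise gives $\mathbb E\|m_j-\mathbb Em_j\|\le Cp^{3/2}/(n\eta^2)$. With $\bar{\mathcal R}=\mathbb E\mathcal R$, it follows from (21) that
$$\big\|(\Xi+t\mathcal S\bar{\mathcal R})\bar{\mathcal R}-I\big\|\le\frac{Cp^{3/2}}{n\eta^3}.$$
Put $\mathcal R_1=(\Xi+t\mathcal S\bar{\mathcal R})^{-1}$. Then $\operatorname{Re}\mathcal R_1\succ0$ and $\|\mathcal R_1-\bar{\mathcal R}\|\le Cp^{3/2}/(n\eta^4)$. By uniqueness in Lemma 8,
$$\mathcal R_1=\mathcal M_t(\Xi_1),\qquad\Xi_1=\Xi+t\mathcal S(\bar{\mathcal R}-\mathcal R_1).$$

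By (3), $\|\Xi_1-\Xi\|<\eta/2$. On the ball of radius $\eta/2$ about $\Xi$, the holomorphic map $\mathcal M_t$ is bounded by $2/\eta$. The Schwarz lemma therefore gives $\|\mathcal R_1-\mathcal M\|\le8\eta^{-2}\|\Xi_1-\Xi\|$. Consequently,
$$\mathbb E\|m_j-\mu_j\|\le\frac{Cp^{3/2}}{n\eta^6},\qquad|\mathbb Eq-\rho|\le\frac{Cp^{5/2}}{n\eta^7}\le Cp^{5/2}\eta^2.$$
By (3), this bound and the error in (22) are $o(\eta)$, uniformly in $L$, $O$ and $t$. This proves (9). ∎
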